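# High-dimensional limit theorems for preconditioned SGD: The optimal learning curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much matrix preconditioning can accelerate one-pass learning of a Gaussian single index model when the sample size is proportional to the dimension. The methods considered include SGD with momentum and adaptive step-sizes, full-matrix AdaGrad, online Newton methods and Kalman filters. For every link function and noise law, the smallest error they can achieve is given by a linear Volterra equation, and a moment-matching Kalman filter achieves it to any accuracy. This error is always strictly below that of the best scalar step-size rule. The gain can be unbounded: in phase retrieval, the time needed to leave the equator stays finite as the initial overlap vanishes, and tends to the weak recovery threshold of the best offline spectral method. We also derive the effective dynamics of full-matrix AdaGrad and related preconditioners.

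## 1. Introduction

When a model with $n$ parameters is trained on order $n$ samples, the noise in stochastic gradient descent (SGD) does not average out. Scaling limits in this regime go back to the statistical physics of online learning [11, 19]. Ben Arous, Gheissari and Jagannath [4] gave a general theory in which, at the critical step-size, summary statistics follow the population gradient flow plus a *population corrector*.

Jagannath, Jones-McCormick and Sarangian [10] extended this theory to momentum and scalar adaptive step-sizes. They showed that fixed momentum amounts to a change of step-size, and that normalizing the gradient can improve the fixed points. They asked for the limiting dynamics of matrix preconditioners, and whether such preconditioners reduce the high-dimensional corrections. For a single index model with isotropic features, it is not clear that they should. The population Hessian is a rank-two perturbation of a multiple of the identity, so there is almost no ill-conditioning to remove.

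For scalar rules, the optimal modulation of the step was found by Kinouchi and Caticha [11]. Opper [17] introduced Bayesian online learning by Gaussian moment matching, and Solla and Winther [20] connected it to the rule of [11]. Manoel, Krzakala, Tramel and Zdeborová [12] analyzed streaming inference that keeps only coordinatewise marginals between mini-batches. For noiseless linear regression, subquadratic memory forces order $n\log(1/\epsilon)$ samples for accuracy $\epsilon$ [16].

Full-matrix methods, such as natural gradient [1], the online Newton step [9], AdaGrad [7] and the extended Kalman filter [15], are mostly studied through regret bounds or fixed-dimensional asymptotics. In high dimensions, resolvent statistics describe SGD with a fixed data covariance [6], and Muon has recently been compared with SignSGD [18]. A preconditioner learned from order $n$ samples is a random matrix that is correlated with the iterate and, in a nonlinear model, depends on the whole trajectory. We know of no earlier limit theorem for such a preconditioner in a nonlinear model. The closest optimality result is offline: Bayes approximate message passing (AMP) is optimal among first-order methods, by Celentano, Montanari and Wu [5].

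### 1.1 Contributions

We answer both questions of [10] for full-matrix preconditioners in single index models. The main result, Theorem 2.4, gives the optimal learning curve over a class of methods that may store many matrices and tune themselves using the entire past. It shows that matrix preconditioning strictly improves on scalar preconditioning in every nontrivial model. Theorem 2.7 gives the effective dynamics of a family that includes full-matrix AdaGrad.

The proof rests on an orthogonality principle (Theorem 2.5). The error of the moment-matching filter is asymptotically orthogonal to the iterates of every method in the class. Orthogonality is classical for the linear Gaussian model, where the filter computes the exact posterior. For a nonlinear link it does not, and we prove the principle by closing an infinite hierarchy of summary statistics.

## 2. Main Result

We first define the class of methods, then state the optimal curve and the filter that attains it. The proofs are in the appendices.

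Let $v\in\mathbb R^n$ be a unit vector. We observe i.i.d. pairs $(a_\ell,y_\ell)$, where $a\sim\mathcal N(0,I_n)$ and $y$ is drawn from a fixed Markov kernel, the *channel*, given $z=\langle a,v\rangle$. An example is $y=f(z)+\text{noise}$. Labels lie in a Polish space, and we assume only that $y$ is not independent of $z$. Internal randomness of an algorithm is counted as part of the label.

Fix an initial error $s_0\in(0,1]$. The initial information is a vector $x_0$ in the unit ball, independent of the data, with $\langle x_0,v\rangle\to1-s_0$ and $\|x_0\|^2\to1-s_0$ in probability. The case $s_0=1$, $x_0=0$ is a cold start.

We run $\lfloor Tn\rfloor$ steps, and step $\ell$ occurs at time $t=\ell/n$. At a given step, $(a,y)$ is the fresh sample, $F_+$ is the updated value of $F$, and $\Delta F=F_+-F$. A quantity attached to one step is $O(1)$, or $o(1)$, if each of its moments given the past is bounded, or tends to zero, as $n\to\infty$, uniformly over steps and indices.

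The state of a method consists of vectors $x^1,\dots,x^k$ and a possibly infinite family $(X^\alpha)$ of symmetric matrices with $\|X^\alpha\|_{\rm op}\le1$. A *word* $p$ is a finite product of these matrices, and $|p|$ is its length. The empty word is $I$. The number $k$ and the constant $K$ below do not depend on $n$.

**Definition 2.1.** The **queries** at time $t$ are at most $k$ vectors determined by the past, each within $o(1)$ of a state vector, which form a matrix with least singular value at least $\sqrt t/K-o(1)$. Let $\xi$ list their inner products with $a$. A **gain** is an $O(1)$ random variable that differs by $o(1)$ from a function of the past, $y$ and $\xi$.

**Definition 2.2.** A **matrix-preconditioned method** satisfies the following conditions. Each $c$ is a gain. Each $\pi$ is a deterministic probability measure on words, or pairs of words, of length at most $K$, which may depend on $n$, the step and the object being updated.

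1. We have $\|x^i\|\le K$ and
$$\Delta x^i=\frac1n\int c_p\,pa\;\pi(dp)+\frac1n\sum_j\int c_{p,j}\,px^j\;\pi(dp)+r^i,$$
where $\|r^i\|=o(n^{-1/2})$ and $\|\mathbb E[r^i\mid\text{past}]\|=o(n^{-1})$.
2. The matrices evolve by
$$\Delta X^\alpha=\frac1n\int c_{p,q}\;p\,aa^\top q\;\pi(dp,dq).$$
At $K$ fixed times they may also be *reset* to $\psi(X^\alpha)$, for fixed continuous functions $\psi:[-1,1]\to[-1,1]$ from a finite list.
3. Initially, the matrices are multiples of $I$, and $\langle x^i,v-x_0\rangle\to0$ in probability.

Apart from the bound on the matrices, these conditions need only hold until a stopping time that exceeds $Tn$ with probability tending to one. A method is **scalar** if it has no matrices.

Condition 3 allows multiples of $x_0$ and isotropic random vectors.

**Remark 2.3.** Subject to the norm and moment bounds, SGD with any loss and any step-size rule depending on the past, $y$ and $\langle a,x\rangle$ is a scalar method. So is the normalized method SGD-U of [10]. A basic matrix example is
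$$H_+=H+\frac wn\,aa^\top,\qquad x_+=x+\frac cn\,\varphi(H_+)a,\qquad \varphi(\lambda)=\int_0^\infty\frac{\nu(d\eta)}{\lambda+\eta}. \tag{1}$$
Here $H_0=I$, $\nu$ is a positive measure with $\varphi(1)<\infty$, and $c$ and $w\ge0$ are functions of $(y,\langle a,x\rangle)$. Full-matrix AdaGrad has $\varphi(\lambda)=\lambda^{-1/2}$ and $w\propto c^2$. Online Newton, online natural gradient and the extended Kalman filter have $\varphi(\lambda)=\lambda^{-1}$. To check Definition 2.2, take $X^\eta=(1+\eta)(H+\eta)^{-1}$ and use the Sherman–Morrison formula.

Momentum may be added to the preconditioned steps. For fixed $\beta$ and momentum buffer $b$, take $x+\beta b/(1-\beta)$ as the state vector and $x$ as the query. If $1-\beta\asymp1/n$, take $nb$ as a second state vector. Weight decay and students with finitely many neurons also fit the definition.

The optimal curve is defined by a one-dimensional problem. Let $m(y,\omega,\sigma)$ and $V(y,\omega,\sigma)$ be the posterior mean and variance of $z$ given $y$ under the prior $\mathcal N(\omega,\sigma)$. The *scalar problem at level* $\sigma\in(0,1]$ has $\omega\sim\mathcal N(0,1-\sigma)$ and $z\sim\mathcal N(\omega,\sigma)$. In that problem put $V_\sigma=V(y,\omega,\sigma)$, and for $0<s\le\sigma$ define
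$$\kappa(\sigma,s)=\frac{\sigma-V_\sigma}{s\sigma+(\sigma-s)V_\sigma},\qquad J(\sigma,s)=\mathbb E\,\kappa(\sigma,s),\qquad J(\sigma)=J(\sigma,\sigma).$$
We assume $J(s_0)>0$. This is automatic if $s_0<1$, and for $s_0=1$ it says that $\mathbb E[z\mid y]\not\equiv0$.

By Lemma A.2, the Volterra equation
$$\int_s^{s_0}J(\sigma,s)\,\theta(\sigma)\,d\sigma=\frac1s-\frac1{s_0},\qquad 0<s\le s_0, \tag{2}$$
has a unique continuous solution $\theta$, and $\theta>0$. Set
$$T_{\rm mat}(s)=\int_s^{s_0}\theta(\sigma)\,d\sigma,\qquad T_{\rm sc}(s)=\int_s^{s_0}\frac{d\sigma}{\sigma^2J(\sigma)},$$
and let $s_{\rm mat}(t)$ and $s_{\rm sc}(t)$ be the inverse functions.

**Theorem 2.4.** Fix any channel, $T<T_{\rm mat}(0+)$ and $\epsilon>0$.

1. For every state vector $x$ of every matrix-preconditioned method, with probability tending to one,
$$\|v-x_{\lfloor tn\rfloor}\|^2\ge s_{\rm mat}(t)-\epsilon\qquad\text{for all }t\le T.$$
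2. Some matrix-preconditioned method, which knows only the channel, $s_0$ and $x_0$, has $\|v-x_{\lfloor tn\rfloor}\|^2\le s_{\rm mat}(t)+\epsilon$ for all $t\le T$, with probability tending to one.
3. Both statements hold for scalar methods with $s_{\rm sc}$ in place of $s_{\rm mat}$, for any finite $T$.
4. For every $s<s_0$, we have $T_{\rm mat}(s)<T_{\rm sc}(s)$.

The curve $s_{\rm sc}$ is the one given by the variational argument of [11]. The method attaining $s_{\rm mat}$ is a version of the moment-matching filter of [17]. Start from $\hat x_0=x_0$ and $P_0=s_0I$. At each step put $\omega=\langle a,\hat x\rangle$ and $\sigma=\operatorname{tr}P/n$, evaluate $m$ and $V$ at $(y,\omega,\sigma)$, and set
$$\hat x_+=\hat x+(m-\omega)\frac{Pa}{a^\top Pa},\qquad P_+=P-\Big(1-\frac V\sigma\Big)\frac{Paa^\top P}{a^\top Pa}. \tag{3}$$
At times that are multiples of a constant $T_0$, we *cap* the eigenvalues of $P$ at a constant $\Lambda\ge1$.

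Call the channel *regular* if $V(y,\omega,\sigma)$ is bounded over almost all $y$, all $\omega$ and all $\sigma\le2$. Log-concave likelihoods are regular, since $V\le\sigma$. For them $P$ decreases and the cap never acts.

**Theorem 2.5.** Let the channel be regular and let $T<T_{\rm mat}(0+)$. There are constants $\Lambda$ and $T_0$ for which the following holds, uniformly in $t\le T$ and in probability. Both $\|v-\hat x\|^2$ and $\operatorname{tr}P/n$ converge to $s_{\rm mat}(t)$. Moreover, for every state vector $x$ of every matrix-preconditioned method run on the same data,
$$\|v-x\|^2-\|x-\hat x\|^2\longrightarrow s_{\rm mat}(t).$$

Thus a method is optimal at time $t$ exactly when its iterate agrees asymptotically with that of the filter.

**Remark 2.6.** The kernel $J(\sigma,s)$ measures the present value of a sample that arrived when the error was $\sigma$, now that the error is $s$. Replacing it in (2) by $J(\sigma,\sigma)$ gives $T_{\rm sc}$: a scalar method fixes the value of a sample on arrival. Replacing it by $J(s,s)$ gives $1/s-1/s_0=tJ(s)$, the fixed point equation of offline Bayes AMP [2], which re-evaluates every sample. A matrix preconditioner keeps a quadratic summary of each sample and re-evaluates only that summary.

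### 2.1 Scaling Limits of Spectral Preconditioners

We now give the dynamics of (1). Let $U=[v,x]\in\mathbb R^{n\times2}$, $R(\zeta)=(H+\zeta)^{-1}$, and
$$\Sigma=U^\top U,\qquad S(\zeta)=U^\top R(\zeta)U,\qquad G(\zeta)=\tfrac1n\operatorname{tr}R(\zeta).$$
Write $F[\zeta,\eta]=(F(\zeta)-F(\eta))/(\eta-\zeta)$, and write $F[\zeta,\eta,\eta']$ for the same operation applied twice. Below, $Z=(z,\omega)^\top\sim\mathcal N(0,\Sigma)$, the functions $c,w$ are evaluated at $(y,\omega)$, and $\mathsf e=(0,1)^\top$. Define
$$c_\eta=\frac c{1+wG(\eta)},\qquad w_\zeta=\frac w{1+wG(\zeta)},\qquad b_\zeta=S(\zeta)\Sigma^{-1}Z+\mathsf e\int c_\eta\,G[\zeta,\eta]\,\nu(d\eta),$$
$$\mathcal A(A,B)=2\operatorname{Sym}\int A(\eta)\Sigma^{-1}\mathbb E[c_\eta Z]\,\mathsf e^\top\nu(d\eta)+\mathsf e\mathsf e^\top\iint\mathbb E[c_\eta c_{\eta'}]\,B(\eta,\eta')\,\nu(d\eta)\nu(d\eta').$$

**Theorem 2.7.** Suppose that $c$ and $w$ have all moments for every $\Sigma\succ0$ with $\Sigma_{11}=1$, and that the initial value of $\Sigma$ converges to a deterministic $\Sigma_0\succ0$. Then $(\Sigma,S,G)$ converges in probability to the solution of
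$$\begin{aligned}
\partial_t\Sigma&=\mathcal A(S,G[\cdot,\cdot]),\qquad\qquad \partial_tG=\mathbb E[w_\zeta]\,\partial_\zeta G,\\
\partial_tS&=\mathbb E[w_\zeta]\big(\partial_\zeta S+S\Sigma^{-1}S\big)-\mathbb E[w_\zeta b_\zeta b_\zeta^\top]+\mathcal A(S[\zeta,\cdot],G[\zeta,\cdot,\cdot]),
\end{aligned} \tag{4}$$
with $G_0=(1+\zeta)^{-1}$ and $S_0=\Sigma_0G_0$. Convergence is locally uniform until $\Sigma$ leaves every compact set of positive definite matrices. The solution is unique among those for which $(1+\zeta)S$ and $(1+\zeta)G$ are bounded and holomorphic on $\operatorname{Re}\zeta>-1$, and $\operatorname{Re}G\ge0$.

In the equation for $\Sigma$, the two terms of $\mathcal A$ are the population drift and the population corrector.

## 3. Examples

### 3.1 Noiseless Monotone Links

Let $y=f(z)$ with $f$ strictly increasing. Then $V=0$ and $J(\sigma,s)=1/s$, so
$$s_{\rm sc}(t)=s_0e^{-t},\qquad s_{\rm mat}(t)=s_0(1-t).$$
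These are the familiar curves of the Kaczmarz method and of recursive least squares. For comparison, optimizing the step-size schedule in the SGD-U dynamics of [10] gives $s_0e^{-2t/\pi}$.

Since $J(\sigma)\le1/\sigma$, we have $s_{\rm sc}(t)\ge s_0e^{-t}$ for every channel. Matrix methods can drive the error to zero in finite time even when the link is not invertible.

**Proposition 3.1.** If $y=\max(z,0)$, then $T_{\rm mat}(0+)=2$ for every $s_0\in(0,1]$.

### 3.2 Escape from the Equator

Suppose $\mathbb E[z\mid y]=0$, as happens for every even link. The equator $\langle x,v\rangle=0$ is then invariant for the limiting dynamics of SGD, and in phase retrieval leaving it costs a logarithmic factor [3].

**Proposition 3.2.** Suppose $\mathbb E[z\mid y]=0$ and $\chi:=\mathbb E\big[(\mathbb E[z^2\mid y]-1)^2\big]>0$. As $s\uparrow1$, uniformly in $s_0\in(s,1)$,
$$T_{\rm sc}(s)=\frac{1+o(1)}\chi\,\log\frac{1-s}{1-s_0},\qquad T_{\rm mat}(s)=\frac{1+o(1)}\chi\Big(1-\frac{1-s_0}{1-s}\Big).$$
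For any fixed $s\in(0,1)$, as $s_0\uparrow1$, the time $T_{\rm sc}(s)$ diverges and $T_{\rm mat}(s)$ stays bounded.

The constant $1/\chi$ is the weak recovery threshold of the optimal spectral method of Mondelli and Montanari [14]. It equals $1/2$ for noiseless phase retrieval. A one-pass preconditioned method therefore reaches this offline threshold from an arbitrarily small fixed overlap.

## 4. Concluding Remarks

For Gaussian single index models, momentum cannot improve on the best scalar step-size rule, while a matrix preconditioner always can. Equation (2) gives the exact size of the improvement.

The lower bound concerns Definition 2.2. Some restriction is needed, because an algorithm with quadratic memory could store the data and work offline. Entrywise methods such as Adam are outside the class. When $\mathbb E[z\mid y]=0$, we let $n\to\infty$ before the overlap vanishes, so the behaviour of the filter from overlap $n^{-1/2}$ remains open. So does the optimal curve for multi-index models.

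## Appendix A. Proof of Theorems 2.4 and 2.5

We run the filter next to an arbitrary method and show that $e=v-\hat x$ behaves like a centered vector of covariance $P/n$ when tested against words. We begin with three facts about the scalar problem, proved in Appendix D.

**Lemma A.1.** Fix $r<\infty$ and $\sigma_1>0$. There are $\delta_1,C>0$, independent of the channel, with the following property. Consider the scalar problem at level $\sigma\ge\sigma_1$. Let $\omega'$ be centered, jointly Gaussian with $(z,\omega)$, and such that $(\omega,\omega')$ is independent of $y$ given $z$. Let primes denote evaluation at $(y,\omega',\sigma')$. If $\delta=\|\omega'-\omega\|_2+|\sigma'-\sigma|\le\delta_1$, then
$$\|m'-m\|_r+\|V'-V\|_r\le C\delta,\qquad \|m'-m-(\omega'-\omega)V/\sigma\|_r\le C(\delta^2+|\sigma'-\sigma|).$$

**Lemma A.2.** The kernels $J$ and $J_2=\mathbb E\kappa^2=-\partial_sJ$ are continuous on $\{0<s\le\sigma\le1\}$, with a local modulus independent of the channel. We have $J(\sigma)>0$ for $\sigma<1$. Equation (2) is equivalent to
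$$J(s)\theta(s)=\frac1{s^2}-\int_s^{s_0}J_2(\sigma,s)\,\theta(\sigma)\,d\sigma. \tag{5}$$
It has a unique continuous solution on each interval $[s_1,s_0]$ with $s_1>0$, and $0<\theta(s)<1/(s^2J(s))$ for $s<s_0$.

**Lemma A.3.** For every channel there are two sequences of regular channels whose curves $s_{\rm mat}$ and $s_{\rm sc}$ converge to the original ones uniformly on $[0,T]$. In the first sequence the label determines $y$. In the second it is a randomized function of $y$.

Now let the channel be regular, with $V\le\bar V$ and $\bar V\ge2$. Put
$$\sigma_-=s_{\rm mat}(T)/2,\qquad \lambda=1-\sigma_-/\bar V,\qquad \Lambda'=2\Lambda/(1-\lambda).$$
Let $\tau$ be the first step at which the competing method is stopped, or one of the conditions
$$\sigma\in[\sigma_-,2],\qquad \|P\|_{\rm op}\le\Lambda',\qquad |\langle e,\hat x\rangle|+\big|\|e\|^2-\sigma\big|\le\delta_0 \tag{6}$$
fails. The small constant $\delta_0$ is chosen in Section A.1.

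Since $0\preceq P_+\preceq(\bar V/\sigma_-)P$, a fixed multiple of $P$ has norm at most one up to and including step $\tau$. We add this multiple to the matrices $(X^\alpha)$, and we add $\hat x$ to the state vectors. For a word $p$ and a state vector $x$, put $\bar p=\operatorname{tr}(pP)/n$ and define the *defects*
$$D(p,x)=\langle e,px\rangle,\qquad D(p)=\langle e,pe\rangle-\bar p.$$
Let
$$d_L(t)=\limsup_{n\to\infty}\ \sup_D\ \mathbb E\max_{\ell\le tn\wedge\tau}|D_\ell|,$$
where $D$ ranges over defects with $|p|\le L$. Then $d_L\le C_0$ for a constant independent of $L$, and $d_L(0)=0$.

**Lemma A.4.** If $d_L(t_0)=0$ for all $L$, then this remains true until the next cap or reset.

**Lemma A.5.** For each $\Lambda$ there is $T_0>0$ with the following property. Suppose that $\|P\|_{\rm op}\le\Lambda$ at time $t_0\le T$, and that $\sigma\to s_{\rm mat}(t_0)$ there. Then, with probability tending to one, neither of the first two conditions in (6) triggers $\tau$ during the following time $T_0$, before the next cap.

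**Lemma A.6.** There is $\Lambda\ge1$, depending only on the channel, $s_0$ and $T$, with the following property. Suppose that up to time $t_1\le T$ we have $d_0=0$, that $\tau$ is not reached with probability tending to one, and that each earlier cap changed $\operatorname{tr}P$ by $o(n)$. Then $\sigma\to s_{\rm mat}$ uniformly on $[0,t_1]$, and a cap at $t_1$ changes $\operatorname{tr}P$ by $o(n)$. All of these limits are in probability.

*Proof of Theorem 2.5.* Choose $\Lambda$ by Lemma A.6 and then $T_0$ by Lemma A.5. We argue by induction over the intervals between caps.

Lemma A.4 keeps the defects zero between resets. They also stay zero at a reset. Indeed, by the Weierstrass theorem, words of bounded length in the new matrices are uniformly approximated in operator norm by linear combinations of old words, with bounds on the lengths and coefficients that depend only on the accuracy and the original length. So the third condition in (6) does not trigger $\tau$, and Lemma A.5 excludes the other two.

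Lemma A.6 now identifies $\sigma$, and shows that the next cap changes $P$ by $o(n)$ in trace norm. The cap is a reset, and replacing $P$ in the definition of $\bar p$ costs $o(1)$. Hence the defects vanish after the cap, and the induction continues.

We conclude that $\|e\|^2-\sigma$, $\langle e,\hat x\rangle$ and $\langle e,x\rangle$ tend to zero uniformly on $[0,T]$. Expanding $\|v-x\|^2=\|e+(\hat x-x)\|^2$ finishes the proof. ∎

*Proof of Theorem 2.4.* Part 4 is contained in Lemma A.2. For a regular channel, part 1 follows from Theorem 2.5.

For part 2 we check that the filter satisfies Definition 2.2. Its single query has $\|\hat x\|^2=1-s_{\rm mat}(t)+o(1)\ge t/K^2-o(1)$. Its updates have the required form by (7) below. If we stop it when the last expression in (6) exceeds a sequence tending slowly to zero, then Lemma A.1 bounds all moments of its gains.

For a general channel, apply part 1 to the first sequence in Lemma A.3, since a method may ignore extra information. Apply part 2 to the second sequence, whose labels a method can simulate.

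For part 3, use the scalar filter
$$P=\sigma I,\qquad \hat x_+=\hat x+(m-\omega)a/n,\qquad \sigma_+=\sigma-(\sigma-V)/n,$$
with $\sigma_-=s_{\rm sc}(T)/2$. Only the empty word occurs. Formulas (9), (11) and (12) below are unchanged, so the defects vanish. By Lemma A.1, every limit of $\sigma$ then solves $\dot\sigma=-\sigma^2J(\sigma)$. Since $J$ is positive and continuous, the limit is $s_{\rm sc}$. The rest of the argument is the same. ∎

### A.1 Proof of Lemma A.4

We work at one step before $\tau$. Until Step 4, expectations are conditional on the past. Put
$$\varepsilon=\langle a,e\rangle=z-\omega,\qquad g=\frac{m-\omega}\sigma,\qquad \kappa=\frac{\sigma-V}{\sigma^2},\qquad \rho=\frac\varepsilon\sigma-g.$$
Every word satisfies $a^\top pa/n=\operatorname{tr}p/n+o(1)$. By (6), a positive fraction of the eigenvalues of $P$ exceed $\sigma_-/2$, so $n/a^\top Pa=1/\sigma+o(1)$. Therefore
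$$n\Delta\hat x=(g+o(1))Pa,\qquad n\Delta P=-(\kappa+o(1))Paa^\top P. \tag{7}$$

A *joint gain of size $b$* is a variable $f(V)g^i+o(1)$ with $i\in\{0,1\}$. Here $f$ is a random function on $[0,\bar V]$, determined by the past, $y$ and $\xi$, whose supremum and Lipschitz constant are $O(b)$. Let $\Pi$ be the projection onto the span of the competing method's queries.

**Lemma A.7.** Let $c$ be a joint gain of size one, and let $h,u$ be bounded vectors determined by the past. Suppose $\|\Pi e\|+|\langle e,\hat x\rangle|+|\|e\|^2-\sigma|\le\delta$. The following identities hold up to errors $O(\delta)+o(1)$.

1. $\mathbb E[c\rho]=0$ and $\mathbb E[c(\rho^2-V/\sigma^2)]=0$. If $|\langle e,u\rangle|\le\delta$, then also $\mathbb E[c\rho\langle a,u\rangle]=0$.
2. If $\|\Pi h\|+|\langle h,e\rangle|+|\langle h,\hat x\rangle|\le\delta$ and $F\in\{c,c\rho\}$, then
$$\mathbb E[F\langle a,h\rangle]=0,\qquad \mathbb E[F\langle a,h\rangle\langle a,u\rangle]=\langle h,u\rangle\,\mathbb EF.$$

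*Proof.* Suppose first that $\delta$ is small. Let $\tilde e$ be the projection of $v$ onto the line through $e-\Pi e$. Then $\tilde e$ is orthogonal to the queries and to $v-\tilde e$. Also $\|\tilde e-e\|=O(\delta)$, because $\langle v,e\rangle=\|e\|^2+\langle\hat x,e\rangle$.

With $\tilde\omega=\langle a,v-\tilde e\rangle$, the triple $(y,z,\tilde\omega)$ is exactly the scalar problem at level $\tilde\sigma=\|\tilde e\|^2$. By Lemma A.1, evaluating $g,V,\rho$ at $(\tilde\omega,\tilde\sigma)$ changes them by $O(\delta)$ in $L^{100}$.

The same argument with $\Pi=0$ shows that, for $\delta_0$ small, $g$ is bounded in $L^{100}$ at all steps before $\tau$. This fixes $\delta_0$. It suffices for every use of Hölder's inequality in this section, and error terms containing $g$ are understood in $L^4$. It also makes the lemma trivial when $\delta$ is not small.

For part 1, make the replacement just described, and in the last identity remove from $u$ its component along $\tilde e$. This costs $O(\delta)$. Now condition on $y$ and on the part of $a$ orthogonal to $\tilde e$. Then $c$ and $\langle a,u\rangle$ are fixed, while $\rho$ has mean zero and second moment $V/\tilde\sigma^2$.

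For part 2, note that $v$ is at distance at least $\|\tilde e\|$ from the span of the queries. So we can move $h$ by $O(\delta)$ to make it orthogonal to both $v$ and the queries. If $\|h\|\le C'\delta$, for a large constant $C'$, the claim follows from Hölder's inequality.

Otherwise, remove from $\hat x$ its component along $h$, which has norm $O(\delta/\|h\|)$. By Lemma A.1, comparing both values with the value at $(\tilde\omega,\tilde\sigma)$, this changes $F$ by $O(\delta/\|h\|)$ in $L^4$. It therefore changes each side of the two identities by $O(\delta)$. The new $F$ is a function of $y$ and of the part of $a$ orthogonal to $h$. These are jointly independent of $\langle a,h\rangle$, so the identities now hold exactly. ∎

**Step 1: increments of words.** Let $p=X_1\cdots X_L$. Write $p_{<i}$, $p_{>i}$ and $p_{(i,j)}$ for the products of the factors before $i$, after $i$, and strictly between $i$ and $j$. Telescoping twice gives
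$$\Delta p=\sum_ip_{<i}\,\Delta X_i\,p_{>i}+\sum_{i<j}p_{<i}\,\Delta X_i\,(p_{(i,j)})_+\,\Delta X_j\,p_{>j}. \tag{8}$$
After inserting the matrix updates, a term of the double sum contains two gains and a scalar
$$\Phi=\tfrac1n\,a^\top q_1(p_{(i,j)})_+q_2\,a,$$
where $q_1,q_2$ are words.

Regard $V\in[0,\bar V]$ in (3) as a parameter. Then $\Phi$ is a polynomial in $V$ of degree less than $j-i$. Its coefficients are integrals of products of gains, normalized quadratic forms in $a$, and $n/a^\top Pa$. So they differ by $o(1)$ from functions of the past, $y$ and $\xi$. All updated matrices have norm at most one, and hence
$$|\Phi|\le\|a\|^2/n,\qquad |\partial_V\Phi|\le C(j-i)\|a\|^2/n.$$
Thus $\Phi$ is a joint gain of size $j-i$.

It follows that $n\Delta p$ is a mixture of terms $c\,qaa^\top q'$. For each $l\in\{0,\dots,L\}$ there is a group of terms of total mass at most $C(L+1)$, in which $c$ is a joint gain of size $l+1$ and $|q|+|q'|\le L-l+2K$. The mixing measure is deterministic. Constants do not depend on $L$, although the $o(1)$ terms may.

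Now expand $\Delta(px)=\Delta p\,x+p\,\Delta x+\Delta p\,\Delta x$. This shows that $n\Delta(px)$ is $npr$ plus a mixture, with the same bounds, of terms
$$c\,qa,\qquad c\,qa\,\langle a,q'x'\rangle,\qquad c\,qx',$$
where $x'$ is a state vector. The product $n\Delta p\,\Delta x$ gives terms of the first kind. In it, the contribution of $r$ has gain $o(1)$, because $\|a\|\|r\|=o(1)$.

For a word $q$, put $h_q=q^\top e-(\bar q/\sigma)e$. By (7),
$$\langle e_+,qa\rangle=\langle a,h_q\rangle+\bar q\rho+o(1). \tag{9}$$
Moreover,
$$\langle h_q,e\rangle=D(q)-\frac{\bar q}\sigma D(I),\qquad \langle h_q,q'x\rangle=D(qq',x)-\frac{\bar q}\sigma D(q',x). \tag{10}$$
Fix $\eta>0$ and consider times $t\ge\eta$. By Definition 2.1, each bounded vector $h$ satisfies $\|\Pi h\|\le Ct^{-1/2}\sum_x|\langle h,x\rangle|+o(1)$.

So Lemma A.7 applies to each term below, with $\delta$ equal to $o(1)$ plus $Ct^{-1/2}$ times a sum of boundedly many absolute defects of length at most $|q|+|q'|+1$. For the terms that involve $p$ itself, this length is at most $L+1$. We call a term *small* if its conditional mean is $O((l+1)\delta)+o(1)$.

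**Step 2: the drift of $D(p,x)$.** We have
$$n\Delta D(p,x)=\langle e_+,n\Delta(px)\rangle-g\langle a,Ppx\rangle+o(1). \tag{11}$$
By (9), the three kinds of terms in $n\Delta(px)$ contribute, up to $o(1)$,
$$c\big(\langle a,h_q\rangle+\bar q\rho\big),\qquad c\big(\langle a,h_q\rangle+\bar q\rho\big)\langle a,q'x'\rangle,\qquad c\,D(q,x').$$
Each is small by Lemma A.7 and (10). Since $g=\varepsilon/\sigma-\rho$, the variable $g\langle a,Ppx\rangle$ has mean $\langle e,Ppx\rangle/\sigma+O(\delta)+o(1)$, so it is small too. Finally, $n\langle e_+,pr\rangle=n\langle e,pr\rangle+o(1)$ has mean $o(1)$.

**Step 3: the drift of $D(p)$.** Put $M=ee^\top-P/n$, so that $D(p)=\operatorname{tr}(pM)$ and
$$\Delta D(p)=\operatorname{tr}(\Delta p\,M_+)+\operatorname{tr}(p\,\Delta M).$$
By (7) and (9), a term $c\,qaa^\top q'$ of $n\Delta p$ contributes
$$c\Big[\big(\langle a,h_q\rangle+\bar q\rho\big)\big(\langle a,h_{q'^\top}\rangle+\overline{q'}\rho\big)-\overline{qq'}+\kappa\,\bar q\,\overline{q'}\Big]+o(1).$$
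We have $\langle h_q,h_{q'^\top}\rangle=\overline{qq'}-\bar q\,\overline{q'}/\sigma+O(\delta)$. By part 2 of Lemma A.7, the mean of this contribution is, up to a small error,
$$\bar q\,\overline{q'}\;\mathbb E\Big[c\Big(\rho^2-\frac1\sigma+\kappa\Big)\Big]=\bar q\,\overline{q'}\;\mathbb E\Big[c\Big(\rho^2-\frac V{\sigma^2}\Big)\Big].$$
This is small by part 1. Next, (7) gives
$$n\operatorname{tr}(p\,\Delta M)=-g\big\langle a,h_{pP}+h_{p^\top P}\big\rangle+\overline{pP}\Big(g^2-\frac{2g\varepsilon}\sigma+\kappa\Big)+o(1). \tag{12}$$
The first term is small by part 2. The last bracket equals $(\rho^2-V/\sigma^2)+(\sigma-\varepsilon^2)/\sigma^2$, so the second term is small by part 1.

**Step 4: closing the hierarchy.** For fixed $L$, each increment of a defect is $o(n^{-1/2})$ in $L^2$. By Doob's inequality, the martingale parts vanish uniformly in time. The drift during times $t\le\eta$ is $O_L(\eta)$.

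Sum the drifts, take expectations, and let $n\to\infty$ and then $\eta\to0$. With $K'=2K+1$, Fatou's lemma gives
$$d_L(t)\le C(L+1)\int_{t_0}^tu^{-1/2}\sum_{l=0}^L(l+1)\,d_{L+K'-l}(u)\,du. \tag{13}$$
Put $N(t)=\sup_L2^{-L}d_L(t)$, so that $d_j\le\min(C_0,2^jN)$. Then
$$2^{-L}(L+1)\sum_{l=0}^L(l+1)\,d_{L+K'-l}\le C\min\big\{(L+1)N,\ (L+1)^32^{-L}\big\}\le CN\log\frac{3C_0}N.$$
For the last inequality, use the first entry of the minimum when $L\le2\log_2(C_0/N)$, and the second otherwise. Hence
$$N(t)\le C\int_{t_0}^tu^{-1/2}N(u)\log\frac{3C_0}{N(u)}\,du.$$
The weight $u^{-1/2}$ is integrable, and $\int_{0+}dN/(N\log(1/N))=\infty$. Osgood's lemma gives $N\equiv0$. ∎

### A.2 Proof of Lemma A.5

Let $P'$ and $\sigma'$ be the values at time $t_0$. Before $\tau$, each step changes $\operatorname{tr}P$ by at most $C\Lambda'$. So $|\sigma-\sigma'|\le C\Lambda'T_0$, which settles the first condition when $T_0$ is small. By Gaussian concentration and a union bound, $a^\top Pa\ge n(\sigma'-C\Lambda'T_0-o(1))$ at all of these steps, with probability tending to one.

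Interpret $P^{-1}$ as a quadratic form that is infinite off the range of $P$. The Sherman–Morrison formula gives
$$P_+^{-1}=P^{-1}+\Big(\frac\sigma V-1\Big)\frac{aa^\top}{a^\top Pa}\succeq P^{-1}-\lambda\frac{aa^\top}{a^\top Pa}, \tag{14}$$
where the case $V=0$ is understood as a limit.

Let $A$ be the matrix whose columns are the features in this time interval. For a fixed matrix $B$ and a standard Gaussian matrix $A$ with $N$ columns, Gordon's inequality [8] states that $\mathbb E\|BA\|_{\rm op}\le\|B\|_F+\sqrt N\|B\|_{\rm op}$. With concentration, it gives $AA^\top\preceq n(\sqrt{\sigma'}+\sqrt{T_0\Lambda}+o(1))^2P'^{-1}$. Summing (14), we obtain, up to and including step $\tau$,
$$P^{-1}\succeq\Big(1-\lambda\frac{(\sqrt{\sigma'}+\sqrt{T_0\Lambda})^2}{\sigma'-C\Lambda'T_0}-o(1)\Big)P'^{-1}.$$
For small $T_0$ the factor exceeds $(1-\lambda)/2$. Hence $\|P\|_{\rm op}\le\Lambda'$. ∎

### A.3 Proof of Lemma A.6

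We follow the spectrum through rank-one updates, as in the original argument of Marchenko and Pastur [13]. For $\zeta\ge0$, put $R=P(I+\zeta P)^{-1}$ and $G(\zeta)=\operatorname{tr}R/n$. Then $G(0)=\sigma$ and $\partial_\zeta G=-\operatorname{tr}R^2/n$. By (14),
$$\Delta R=-\frac{(\sigma-V)\,Raa^\top R}{\sigma\,a^\top Ra+V\,a^\top(P-R)a}.$$
Each step changes $G$ by at most $C/n$, and the $\zeta$-derivatives of $G$ are bounded. So $G$ is tight and its martingale part vanishes. The earlier caps contribute $o(1)$.

Since $d_0=0$, the comparison in the proof of Lemma A.7 shows that $V$ has asymptotically the law of $V_\sigma$. Every limit point is therefore a $C^1$ solution of
$$\partial_tG_t(\zeta)=J\big(\sigma(t),G_t(\zeta)\big)\,\partial_\zeta G_t(\zeta),\qquad \sigma(t)=G_t(0),\qquad G_0(\zeta)=\frac1{1/s_0+\zeta}.$$
At $\zeta=0$, the Cauchy–Schwarz inequality gives $\dot\sigma\le-\sigma^2J(\sigma)<0$.

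Fix $t>0$ and $0<\gamma\le\sigma(t)$. For $u\le t$, define
$$\zeta_u(\gamma)=\frac1\gamma-\frac1{s_0}-\int_0^uJ(\sigma(u'),\gamma)\,du'.$$
The kernel $J$ is locally Lipschitz in its second argument. So Gronwall's inequality gives $G_u(\zeta_u(\gamma))=\gamma$ for as long as $\zeta_u(\gamma)\ge0$. This curve cannot reach zero at a time $u<t$, since that would give $\sigma(u)=\gamma\le\sigma(t)$. Hence
$$G_t(\zeta_t(\gamma))=\gamma,\qquad 0<\gamma\le\sigma(t). \tag{15}$$
Since $G_t$ is strictly decreasing, $\zeta_t(\sigma(t))=0$. After changing variables from time to $\sigma$, this is (2) with $\theta=-1/\dot\sigma$. Uniqueness gives $\sigma=s_{\rm mat}$.

It remains to bound the limiting spectrum. Write $s=s_{\rm mat}(t)$. For $\sigma\ge s$, the denominator of $\kappa(\sigma,\gamma)$ is at least $s^2$ at $\gamma=s$, and its $\gamma$-derivative is bounded by $\bar V$. So $\zeta_t$ is bounded and holomorphic on a disc about $s$. By (5), $\zeta_t'(s)=-J(s)\theta(s)$, which is bounded away from zero.

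These bounds and the radius of the disc depend only on the channel, $s_0$ and $T$. By (15) and the inverse function theorem, $G_t$ extends holomorphically to a disc $|\zeta|<r_0$, where $r_0$ depends only on the same data.

Up to sign, the Taylor coefficients of $G_t$ at zero are the moments of the limiting spectral law of $P$. That law is therefore supported in $[0,1/r_0]$. With $\Lambda=1+1/r_0$, the cap changes only $o(n)$ eigenvalues, each by at most $\Lambda'$. ∎

## Appendix B. Proof of Theorem 2.7

Stop the process when $\Sigma$ leaves a compact set of positive definite matrices. For $\operatorname{Re}\zeta>-1$, we have $\|R(\zeta)\|_{\rm op}\le|1+\zeta|^{-1}$, and both $G(\zeta)$ and $a^\top R(\zeta)a$ have nonnegative real part. The Sherman–Morrison formula and concentration of quadratic forms give
$$d:=n\Delta x=\int(c_\eta+o(1))R(\eta)a\,\nu(d\eta),\qquad n\Delta R=-(w_\zeta+o(1))Raa^\top R.$$
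Since $U_+=U+d\,\mathsf e^\top/n$,
$$n\Delta S=2\operatorname{Sym}(U^\top Rd\,\mathsf e^\top)+\frac{d^\top Rd}n\,\mathsf e\mathsf e^\top-w_\zeta\Big(U^\top Ra+\frac{d^\top Ra}n\,\mathsf e\Big)^{\otimes2}+o(1).$$
The increment $n\Delta\Sigma$ consists of the first two terms with $R$ replaced by $I$, and $n\Delta G=w_\zeta\partial_\zeta G+o(1)$.

By the resolvent identity, products of resolvents are the divided differences defined in Section 2.1. Given $Z=U^\top a$, the vector $U^\top R(\zeta)a$ has mean $S\Sigma^{-1}Z$ and bilinear covariance $-\partial_\zeta S-S\Sigma^{-1}S$. Similarly, $U^\top R(\zeta)R(\eta)a$ has mean $S[\zeta,\eta]\Sigma^{-1}Z$. Taking expectations gives the right sides of (4).

All increments are $O(1/n)$. So the martingale parts vanish, and the processes are tight by Kolmogorov's criterion and Montel's theorem. The integrals in $\eta$ are dominated by the finite measure $\nu(d\eta)/(1+\eta)$. Hence every limit point solves (4) and lies in the stated class.

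For uniqueness, let $\Omega=\{\operatorname{Re}\zeta\ge-1/2\}$ and $\|F\|_*=\sup_\Omega|(1+\zeta)F(\zeta)|$. Putting $\tilde F=(1+\zeta)F$, we have $(1+\zeta)F[\zeta,\eta]=\tilde F[\zeta,\eta]+F(\eta)$. The maximum principle then gives
$$\|F[\cdot,\eta]\|_*\le\frac{C\|F\|_*}{1+\eta},\qquad \eta\ge0.$$
The expectations in (4) are Lipschitz in the values of $G$, because $|1+wG|\ge1$. They are locally Lipschitz in $\Sigma$, by differentiating the Gaussian density. Cauchy's estimate bounds $\|\partial_\zeta S\|_*$ and $\|\partial_\zeta G\|_*$.

Take two solutions and let $E=\|\Sigma-\Sigma'\|+\|S-S'\|_*+\|G-G'\|_*$. Then $\|\partial_t(\Sigma-\Sigma')\|\le CE$. Each of $F=S-S'$ and $F=G-G'$ satisfies
$$\|\partial_tF-\mathbb E[w_\zeta]\,\partial_\zeta F\|_*\le CE,$$
where $w_\zeta$ belongs to the first solution. The velocity $\mathbb E[w_\zeta]$ is bounded and Lipschitz on $\Omega$, and has nonnegative real part. So backward characteristics stay in $\Omega$, and they change $|1+\zeta|$ by a bounded factor. Integrating along them gives $E(t)\le C\int_0^tE$, and hence $E=0$. Exhausting the positive definite matrices by compact sets completes the proof. ∎

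## Appendix C. Proofs for the Examples

*Proof of Proposition 3.1.* On the event $z>0$, which has probability $1/2$, we have $V_\sigma=0$ and $s\kappa(\sigma,s)=1$. Otherwise the posterior is a truncated Gaussian, so $0<V_\sigma\le\sigma$. In that case $s\kappa(\sigma,s)$ lies in $[0,1]$ and tends to zero with $s$.

Multiplying (2) by $s$ gives
$$1-\frac s{s_0}=\int_s^{s_0}sJ(\sigma,s)\,\theta(\sigma)\,d\sigma\ge\tfrac12T_{\rm mat}(s).$$
So $\theta$ is integrable, and dominated convergence gives $1=T_{\rm mat}(0+)/2$. ∎

*Proof of Proposition 3.2.* We have $V_1=\mathbb E[z^2\mid y]$, so $J_2(1,1)=\chi$. Put $q=1-\sigma$. Apply Lemma A.1 at level one, with the primed variables taken from the scalar problem at level $\sigma$. In $L^2$, this gives
$$m(y,\omega,\sigma)-\omega=\omega(V_1-1)+O(q).$$
Also $\mathbb E[\omega^2\mid z]=q(1-q)+q^2z^2$. Hence
$$J(\sigma)=\sigma^{-2}\,\mathbb E(m-\omega)^2=(1+o(1))\,\chi(1-\sigma),$$
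which gives the formula for $T_{\rm sc}$. Uniformly in $\sigma\in[s,1]$,
$$J(\sigma,s)=J(\sigma)+\int_s^\sigma J_2(\sigma,u)\,du=(1+o(1))\,\chi(1-s).$$
Substituting this in (2) gives the formula for $T_{\rm mat}$.

For the last claim, fix $s_1>s$ close to one. Then $T_{\rm sc}(s)\ge T_{\rm sc}(s_1)\to\infty$. By Lemma A.2, $T_{\rm mat}(s)\le T_{\rm mat}(s_1)+\int_s^{s_1}d\sigma/(\sigma^2J(\sigma))$, which stays bounded. ∎

## Appendix D. Proofs of Auxiliary Results

The posterior under the prior $\mathcal N(\omega,\sigma)$ is obtained from the posterior under $\mathcal N(0,1)$ by tilting with $\exp(z^2/2-(z-\omega)^2/(2\sigma))$. For almost every $y$, this defines $m$ and $V$ simultaneously for all $\omega$ and all $\sigma\le2$. In the scalar problem, Jensen's inequality bounds all moments of $m-\omega$ and $V$, uniformly over channels.

*Proof of Lemma A.1.* Let $\langle\cdot\rangle$ denote the posterior average at $(y,\omega,\sigma)$, in the variable $\varepsilon=z-\omega$. The primed posterior is its tilt by $e^\psi$, where
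$$\psi=A\varepsilon+B\varepsilon^2,\qquad A=\frac{\omega'-\omega}{\sigma'},\qquad B=\frac1{2\sigma}-\frac1{2\sigma'}.$$
The coefficient $A$ is held fixed in posterior averages.

Given $\eta>0$, take $\delta_1$ so small that $|\psi|\le\eta\varepsilon^2+A^2/\eta$, and put $W=\langle e^{2\eta\varepsilon^2}\rangle$. For $u\in[0,1]$, Jensen's inequality bounds the density of the tilt by $e^{u\psi}$ by $e^{|\psi|}\langle e^{|\psi|}\rangle$. So its absolute moments of order at most six are bounded by $C_\eta e^{2A^2/\eta}W^2$.

For $j=1,2$, the $j$-th derivative in $u$ of the tilted mean or variance is a joint cumulant with $j$ copies of $\psi$. It is bounded by $(|A|+|B|)^j$ times a fixed polynomial in these moments.

Choose $\eta$ so small that $W$ has bounded moments of the required order, using $\mathbb EW^k\le\mathbb Ee^{2k\eta\varepsilon^2}$. Then decrease $\delta_1$ so that $e^{2A^2/\eta}$ does too, which is possible because $A$ is Gaussian with variance $O(\delta^2)$. Both claims follow from Taylor's formula and Hölder's inequality, since the derivative of the mean at $u=0$ is $AV+B\operatorname{Cov}(\varepsilon,\varepsilon^2)$. ∎

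*Proof of Lemma A.2.* Couple the scalar problems at levels $\sigma$ and $\sigma'$ by taking $\omega$, $\omega'$ and $z$ to be the values of one Brownian motion at times $1-\sigma$, $1-\sigma'$ and $1$. Lemma A.1 gives $\|V_\sigma-V_{\sigma'}\|_r\le C|\sigma-\sigma'|^{1/2}$ locally. The denominator of $\kappa$ is at least $s\sigma$, and $\partial_s\kappa=-\kappa^2$. The continuity claims and the identity $J_2=-\partial_sJ$ follow.

Suppose $J(\sigma)=0$ for some $\sigma<1$. Then $\mathbb E[(z-\omega)\phi(y)\mid\omega]=0$ for every bounded $\phi$. So the convolution of $z\mapsto\mathbb E[\phi(y)\mid z]$ with $\mathcal N(0,\sigma)$ has zero derivative. Gaussian convolution is injective, so $y$ is independent of $z$, which is excluded.

Differentiating (2) gives (5), and integrating (5) gives (2). Equation (5) is a Volterra equation of the second kind with continuous coefficients, so it has a unique continuous solution.

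To prove positivity, put $B(s)=sJ(s)\theta(s)$. By (2) and (5),
$$B(s)=\frac1{s_0}+\int_s^{s_0}\mathbb E\big[\kappa(\sigma,s)-s\kappa(\sigma,s)^2\big]\,\theta(\sigma)\,d\sigma.$$
Since $s\kappa\le1$, we have $\partial_s(\kappa-s\kappa^2)=-2\kappa^2(1-s\kappa)\le0$.

Suppose that $\theta>0$ on $(s_1,s_0]$, with $s_1>0$. On this interval only the boundary term can make $B'$ positive, so $B'\le C\theta\le C'B$. Hence $B(s_1)\ge e^{-C'}/s_0>0$, and $\theta$ has no zero. Finally, $J_2(\sigma,s)>0$ whenever $J(\sigma)>0$, so (5) gives the strict upper bound. ∎

*Proof of Lemma A.3.* For the first sequence, use the label $(y,\,z\mathbf 1_{|z|>j})$. Then $V\le j^2$. Since $\mathbb P(|z|\le j\mid y,\omega)\to1$, the first two posterior moments converge in probability to the original ones as $j\to\infty$.

For the second sequence, take increasing finite partitions of the label space, with $N_j$ cells, that generate its Borel sets. Report the cell of $y$, except that with probability $1/j$ a uniformly random cell is reported. The likelihood lies in $[1/(jN_j),1]$, so $V\le2jN_j$.

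For $i=1,2$, the new posterior mean of $z^i$ is the $L^2$ projection of $\mathbb E[z^i\mid y,\omega]$ onto functions of $\omega$ and the reported cell. By martingale convergence, $\mathbb E[z^i\mid y,\omega]$ is approximated in $L^2$ by a bounded function of $\omega$ and the cell in some fixed partition. The report gives that cell correctly with probability tending to one. So the posterior moments converge here too.

In both cases $J$ and $J_2$ converge pointwise, by uniform integrability. They converge locally uniformly by Lemma A.2. Gronwall's inequality applied to (5) gives locally uniform convergence of $\theta$. Hence $T_{\rm mat}$, $T_{\rm sc}$ and their inverses converge locally uniformly. ∎
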